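# A Short Proof of the Convergence Rates of Hash-Based Divergence Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence rates of the hash-based f-divergence estimator of Noshad and Hero. The estimator is a sum, over hash buckets, of a homogeneous function of two counts. Replacing this function by its tangent plane costs $O(1/N)$ per bucket, whatever the shape or mass of the bucket. This yields their bias bound on every bounded support, and shows that it bounds the root mean squared error as well. The printed statements need two corrections, both shown by counterexamples. First, the truncation in the estimator must be inactive near the range of the density ratio. Second, their ensemble estimator can miss the parametric rate in every dimension $d\ge4$; we prove that rate when the hashing grids fit the support. On arbitrary unknown supports, we obtain the claimed MSE of $O(1/N)$ in time $O(N)$, with smoothness $d/2$, by fitting a polynomial in each bucket.

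## 1 Introduction

The f-divergences, which include the Kullback–Leibler (KL) divergence and the squared Hellinger distance, are standard measures of the difference between two distributions. A basic problem is to estimate them from $N$ samples in $\mathbb R^d$ with small mean squared error (MSE) and low computational cost.

Several methods reach the parametric MSE rate $O(1/N)$ under smoothness assumptions. Singh and Póczos [5] use boundary-corrected kernel estimates, Moon et al. [4] use weighted ensembles, and Nguyen et al. [6] solve a convex program. Holzmann and Meister [7] combine a local polynomial estimate of the density ratio with sample splitting and debiasing, and reach this rate when the ratio has smoothness above $d/2$.

Noshad and Hero [1] proposed a linear-time estimator that hashes the samples through a grid of width $\epsilon$. Their principal estimate is the bias bound $O(\epsilon^\gamma)+O(1/(N\epsilon^d))$ for $\gamma$-Hölder densities. They also state a variance bound of $O(1/N)$ and a parametric rate for an ensemble. Their bias argument conditions on collision events bucket by bucket and then studies the ratio of two random counts. It uses an expansion of inverse binomial moments [8], a transfer lemma from [3], and a variance bound for the ratio. The sequel [2] follows the same plan for mutual information.

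In this paper we avoid the random ratio. We regard the contribution of a bucket as a homogeneous function of both counts and linearize it. The whole proof is in Section 4, and uses only Taylor's theorem and the second and fourth moments of a binomial variable. Empty buckets and cells cut by the boundary need no separate treatment. The proof controls the MSE directly, so neither a variance theorem nor general ensemble theory is needed afterwards.

The statements of [1] cannot be proved exactly as printed, because they have counterexamples (Section 5). After a correction to the truncation, we prove the bias and variance theorems for all the densities and supports allowed in [1]. The ensemble theorem requires a change to either the hypotheses or the estimator. Theorem 2.3 keeps the estimator, and Theorem 3.1 keeps the arbitrary support.

Our argument draws on several earlier ideas. Second-order expansion of a plug-in estimator goes back to Miller [9]. The closest result we know to our Lemma 4.1 is that of Han, Jiao and Weissman [10, Theorem 2], who obtain the same rate for a plug-in estimator of discrete KL divergence under Poisson sampling. Separating sampling error from quantization error is standard; see Liu et al. [11]. Theorem 2.3 is an instance of Richardson extrapolation, and Theorem 3.1 uses the small bias of least squares plug-in estimators observed by Newey [12].

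## 2 Hash-Based Estimation

This section recalls the setting of [1] and states the results. Theorems 2.1–2.3 are numbered as in the arXiv version of that paper.

Let $f_1,f_2$ be densities with a common bounded support $\mathcal X\subset\mathbb R^d$, on which $0<C_L\le f_1,f_2\le C_U$. Put $r=f_1/f_2$ and $I=[\inf r,\sup r]$. As in [1], let $g$ be smooth and Lipschitz, and define

$$D=\int_{\mathcal X} g(r)\,f_2 .$$

We assume $D\ge0$, which is necessary because the estimator is nonnegative. This is automatic if $g$ is convex with $g(1)=0$. Convexity is not otherwise used.

**Definition (Hölder class).** A function $f$ on $\mathcal X$ belongs to $\Sigma(\gamma)$ if there are a constant $G$ and polynomials $T_x$ of degree less than $\gamma$, with uniformly bounded coefficients, such that

$$|f(y)-T_x(y)|\le G|y-x|^\gamma\qquad(x,y\in\mathcal X).$$

For $\gamma\le1$ this is $\gamma$-Hölder continuity. For $\gamma>1$ it is the Taylor approximation property used in [1]. It holds for the restriction to any $\mathcal X$ of a function in the usual Hölder class on $\mathbb R^d$.

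**Definition (hash-based estimator).** Take independent i.i.d. samples $X_1,\dots,X_N\sim f_1$ and $Y_1,\dots,Y_M\sim f_2$, with $\eta=M/N$ fixed. For $0<\epsilon\le1$ and a fixed shift $b$, let

$$H_1(x)=\big(\lfloor (x_1+b)/\epsilon\rfloor,\dots,\lfloor (x_d+b)/\epsilon\rfloor\big).$$

Let $H_2:\mathbb Z^d\to\{1,\dots,F\}$, where $F=c_HN$, have independent uniform values, independent of the samples. Put $H=H_2\circ H_1$. Let $N_i$ and $M_i$ count the $X$ and $Y$ points in the *bucket* $H^{-1}(i)$. The estimator is

$$\widehat D=\max\{S,0\},\qquad S=\frac1M\sum_{i:\,M_i>0}M_i\,\tilde g\Big(\frac{\eta N_i}{M_i}\Big).$$

Here $\tilde g$ is a truncation of $g$. Throughout we require that

$$\tilde g\text{ is Lipschitz on }[0,\infty)\text{ and equals }g\text{ on a neighbourhood of }I. \tag{T}$$

**Remark 1.** The choice in [1] is $\tilde g=\max\{g,g(C_L/C_U)\}$. It satisfies (T) whenever $g>g(C_L/C_U)$ on $I$. Condition (T) is not stated in [1], but the bias theorem fails without it (Examples 1 and 2). It excludes no divergence and no pair of densities in our setting, since $\tilde g=g$ always satisfies it. One can also keep the formula of [1]: take $C_L$ to be a strict lower bound, and make $g$ strictly increasing by adding a multiple of $s-1$ to $g(s)$, which does not change $D$.

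We write $\|W\|=(\mathbb EW^2)^{1/2}$. Expectations are over both the samples and the hash unless we condition. Constants do not depend on $N$, $\epsilon$ or $b$.

**Theorem 2.1.** *Let $f_1,f_2\in\Sigma(\gamma)$ with $0<\gamma\le1$. Then*

$$\|\widehat D-D\|=O\Big(\epsilon^{2\gamma}+\frac1{N\epsilon^d}+\frac1{\sqrt N}\Big). \tag{1}$$

*In particular,*

$$|\mathbb E\widehat D-D|\le\|\widehat D-D\|=O(\epsilon^\gamma)+O\Big(\frac1{N\epsilon^d}\Big). \tag{2}$$

We include the variance bound for completeness. No other result here depends on it.

**Theorem 2.2.** *Uniformly in $\epsilon$, we have $\operatorname{Var}\widehat D=O(1/N)$.*

**Definition (ensemble estimator).** Fix a finite set $\mathcal T$ of more than $d$ positive numbers, and weights satisfying

$$\sum_{t\in\mathcal T}w(t)=1,\qquad \sum_{t\in\mathcal T}w(t)t^i=0\quad(1\le i\le d).$$

One may take the solution of least norm, as in [1]. For $h\asymp N^{-1/(2d)}$, set $\widehat D_w=\sum_tw(t)\widehat D_{th}$, where the subscript $th$ is the grid width.

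In [1] the width is printed inside a floor, which would make it zero, and the constraints have exponent $i/d$. We read these as misprints and follow the form in [2, Theorem 4.1].

A *cell* is an intersection of $\mathcal X$ with a grid cube $H_1^{-1}(z)$ that has positive volume. A grid *fits* $\mathcal X$ if every cell is a whole cube.

**Theorem 2.3.** *Suppose that $f_1,f_2$ have bounded continuous derivatives up to order $d$, and that the grids of the ensemble fit $\mathcal X$. Then $\mathbb E(\widehat D_w-D)^2=O(1/N)$.*

**Remark 2.** For $\mathcal X=[0,1]^d$, the grids fit if $b=0$, $h=1/\lceil N^{1/(2d)}\rceil$ and $\mathcal T=\{1,\frac12,\dots,\frac1{d+1}\}$. For $d\le2$ and Lipschitz densities, (1) shows that no fitting condition is needed. For $d\ge4$ the condition cannot be dropped (Example 3).

## 3 Estimation on Arbitrary Supports

The central claim of [1] is that hashing achieves MSE $O(1/N)$ in time $O(N)$, with no knowledge or smoothness of the boundary. The arXiv abstract asks for $d/2$ derivatives, and the ensemble theorem asks for $d$. We obtain the claim with smoothness $d/2$ by using one grid and a polynomial in each bucket.

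Define

$$\Phi(u,v)=v\,\tilde g(u/v)\quad(u\ge0,\ v>0),\qquad \Phi(u,0)=0 .$$

This function is positively homogeneous of degree one. Since $\tilde g$ is Lipschitz, $|\Phi(u,v)|\le C(u+v)$.

Pool the samples as $Z_1,\dots,Z_n$, where $n=N+M$. Give the $X$ points the label $B_j=1$ and the $Y$ points the label $B_j=0$. In each bucket, fit a polynomial of degree at most $k$ to the labels by least squares, and let $\hat\theta_j$ be the fitted value at $Z_j$. Put

$$\widehat D^{(k)}=\max\Big\{\frac1n\sum_{j=1}^n\psi(\hat\theta_j),\,0\Big\},\qquad \psi(s)=\Phi\Big(\frac nNs,\frac nM(1-s)\Big),$$

with $\psi=0$ outside $[0,1]$. For $k=0$ the fitted value in bucket $i$ is $N_i/(N_i+M_i)$, so homogeneity gives $\widehat D^{(0)}=\widehat D$.

**Theorem 3.1.** *Let $f_1,f_2\in\Sigma(\gamma)$ for any $\gamma>0$, and let $k=\lceil\gamma\rceil-1$. Then $\widehat D^{(k)}$ satisfies (1) and is computable in time $O(N)$. In particular, if $\gamma\ge d/2$ and $\epsilon=N^{-1/(2d)}$, its MSE is $O(1/N)$ on every bounded support.*

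Here $d$ and $\gamma$ are fixed. Arithmetic operations and evaluations of $H$ and $\tilde g$ have unit cost.

## 4 Proofs

We prove Theorem 2.1 here. The other theorems are proved in the appendices.

For a cell or bucket $A$ of positive mass, write $p_A=\int_Af_1$, $q_A=\int_Af_2$ and $\rho_A=p_A/q_A$. The number $\rho_A$ is the $f_2$-weighted average of $r$ on $A$, so it lies in $I$. Since $\mathcal X$ is bounded, there are $L=O(\epsilon^{-d})$ cells. Set

$$D(\epsilon)=\sum_{\text{cells }c}q_c\,g(\rho_c),\qquad \delta=\frac1{N\epsilon^d}+\frac1{\sqrt N}.$$

**Lemma 4.1.** *We have $\|S-D(\epsilon)\|=O(\delta)$.*

**Proof.** For $\rho\in I$, the tangent plane to $\Phi(u,v)=v\tilde g(u/v)$ at $(\rho,1)$ is the linear function

$$\ell_\rho(u,v)=g(\rho)v+g'(\rho)(u-\rho v).$$

For all $u,v\ge0$ and $\rho\in I$,

$$|\Phi(u,v)-\ell_\rho(u,v)|\le C\min\{u+v,\ (u-\rho)^2+(v-1)^2\}. \tag{3}$$

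The first bound holds for $\Phi$ and $\ell_\rho$ separately. The second is Taylor's theorem within a fixed small distance of $(\rho,1)$, by (T). Beyond that distance it follows from the first.

Condition on $H$. At most $L$ buckets have positive mass, and the others are almost surely empty. With $\hat p_i=N_i/N$ and $\hat q_i=M_i/M$, write

$$S=\sum_i\Phi(\hat p_i,\hat q_i)=\sum_i\ell_{\rho_i}(\hat p_i,\hat q_i)+\sum_iR_i .$$

The linear part is the average of a bounded function over the $X$ sample plus the average of a bounded function over the $Y$ sample. It has mean $D_H=\sum_iq_ig(\rho_i)$ and variance $O(1/N)$.

Apply (3) at $(\hat p_i,\hat q_i)/q_i$ and multiply by $q_i$. By homogeneity,

$$|R_i|\le C\min\Big\{\hat p_i+\hat q_i,\ \frac{(\hat p_i-p_i)^2+(\hat q_i-q_i)^2}{q_i}\Big\}.$$

A binomial count with mean $\lambda$ has second moment at most $\lambda+\lambda^2$ and fourth central moment at most $\lambda+3\lambda^2$. Both counts here have mean $O(Nq_i)$. Using the first bound if $q_i<1/N$ and the second otherwise, we get $\|R_i\|=O(1/N)$. Therefore

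$$\|S-D_H\|=O(N^{-1/2}+L/N)=O(\delta),$$

uniformly in $H$, and hence also unconditionally.

Finally, let $J$ be the number of pairs of cells that share a bucket. Only these cells contribute to $D_H-D(\epsilon)$, and each has mass $O(\epsilon^d)$. Thus $|D_H-D(\epsilon)|\le C\epsilon^dJ$. The collision events are pairwise independent with probability $1/F$, so $\operatorname{Var}J\le\mathbb EJ\le L^2/F$. Hence

$$\epsilon^d\|J\|\le\epsilon^d\big(L^2/F+L/\sqrt F\big)=O(\delta), \tag{4}$$

which completes the proof. $\square$

**Proof of Theorem 2.1.** The ratio $r$ is $\gamma$-Hölder, so $|r-\rho_c|=O(\epsilon^\gamma)$ on each cell $c$. Since $\int_c(r-\rho_c)f_2=0$, Taylor's theorem gives

$$D-D(\epsilon)=\sum_c\int_c\big[g(r)-g(\rho_c)-g'(\rho_c)(r-\rho_c)\big]f_2=O(\epsilon^{2\gamma}).$$

As $D\ge0$, we have $|\widehat D-D|\le|S-D|$, and Lemma 4.1 gives (1). Bound (2) follows because $2N^{-1/2}\le\epsilon^d+1/(N\epsilon^d)$ and $\gamma\le1\le d$. $\square$

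## 5 Discussion and Counterexamples

Table 1 compares the two arguments.

| Step | Noshad and Hero [1] | This paper |
|---|---|---|
| Random denominator | Expansion of inverse binomial moments | Removed by homogeneity |
| Nonlinearity of $g$ | Transfer lemma and variance of each ratio | Inequality (3) |
| Hash collisions | Two lemmas and repeated conditioning | Count of colliding pairs |
| Cells at the boundary | Treated as whole cubes | Any shape allowed |
| From bias to MSE | Efron–Stein inequality | Included in Lemma 4.1 |

*Table 1: Steps in the error bound for the base estimator.*

The argument in [1] takes the variance of a single ratio $N_i/M_i$ to be $O(1/N)$. That ratio in fact fluctuates on the scale $(N\epsilon^d)^{-1/2}$. In our proof these fluctuations go into the linear part, where they average out across buckets.

The following examples explain our corrections. Each satisfies the printed hypotheses of [1] and uses its truncation.

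**Example 1 (the truncation changes $g$ on $I$).** Let $g(s)=1-s$ and $C_L<C_U$. Then $D=0$. But $\tilde g\ge1-C_L/C_U$, so $\widehat D\ge1-C_L/C_U>0$ for every sample.

**Example 2 (agreement on $I$ alone is not enough).** Let $g(s)=s-1$ and $f_1=f_2=1$ on $[0,1]^d$, with $C_L=C_U=1$. Then $D=0$ and $\tilde g(s)=\max\{s-1,0\}$. Take $b=0$, $\epsilon=1/m$ and $M=N=\lceil m^d\log m\rceil$, and put $\lambda=N\epsilon^d\sim\log m$.

A given cell is alone in its bucket with probability $1-O(1/\lambda)$, independently of its counts. By the central limit theorem, with probability bounded below its $Y$ count is positive and its $X$ count exceeds its $Y$ count by at least $\sqrt\lambda$. All terms of $S$ are nonnegative, so the bias is at least $c\lambda^{-1/2}$ for some $c>0$. Bound (2) would give $O(1/\lambda)$. The same argument with $g(s)=|s-1|$ shows that smoothness of $g$ cannot be omitted.

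**Example 3 (the ensemble with grids that do not fit).** Let $d\ge4$, $\mathcal X=[0,1]^d$, $b=0$, $f_2=1$ and $f_1(x)=\frac12+x_1$. Let $g$ be smooth, convex and Lipschitz, with $g(s)=s^2-1$ on $[0,2]$. Condition (T) holds with $C_L/C_U=1/3$. Take $h=N^{-1/(2d)}$. We show that no fixed $\mathcal T$ and fixed weights with sum one give MSE $O(1/N)$.

Here $D(\epsilon)\ge0$, and $D-D(\epsilon)$ is the mean variance of $x_1$ within a cell. Writing $\{y\}$ for the fractional part and $\beta(y)=\{y\}-\{y\}^3$, we have

$$12\big(D-D(\epsilon)\big)=\epsilon^3\big(\lfloor1/\epsilon\rfloor+\{1/\epsilon\}^3\big)=\epsilon^2-\epsilon^3\beta(1/\epsilon).$$

If the MSE were $O(1/N)$, Lemma 4.1 would give

$$h^2\sum_tw(t)t^2-h^3A(1/h)=O(h^d),\qquad A(y)=\sum_tw(t)t^3\beta(y/t).$$

Since $A$ is bounded and $d\ge4$, this forces $\sum_tw(t)t^2=0$ and $A(N^{1/(2d)})\to0$. The function $A$ is Lipschitz, and the gaps between the points $N^{1/(2d)}$ tend to zero. Hence $A(y)\to0$ as $y\to\infty$.

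Let $\tau$ be the largest index with $w(\tau)\ne0$. For $t<\tau$, the uniformly convergent Fourier series of $\beta(y/t)$ has no term of frequency $\pm1/\tau$. Therefore

$$\lim_{R\to\infty}\frac1R\int_0^RA(y)\cos\frac{2\pi y}\tau\,dy=w(\tau)\tau^3\int_0^1(u-u^3)\cos(2\pi u)\,du=-\frac{3w(\tau)\tau^3}{4\pi^2}\ne0 .$$

This contradicts $A(y)\to0$.

## 6 Conclusion

One tangent-plane inequality gives the error bound for hash-based divergence estimation, in root mean square and on any bounded support. It also reduces the ensemble rate to a deterministic question about quantization, whose answer depends on how the grid meets the boundary. Fitting a polynomial in each bucket removes that dependence and keeps the running time linear.

## A. Variance Proof

Like [1], we use the Efron–Stein inequality [14]: if $W$ is a square-integrable function of independent variables and $W^{(j)}$ results from resampling the $j$th, then $\operatorname{Var}W\le\frac12\sum_j\mathbb E(W-W^{(j)})^2$. We also account for unbounded increments and for the randomness of the hash.

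We have $S=M^{-1}\sum_i\Phi(\eta N_i,M_i)$. Since $\tilde g$ is Lipschitz, for integers $u,v\ge0$,

$$\Delta_1(u,v):=\Phi(\eta(u+1),v)-\Phi(\eta u,v)=O(1),$$

$$\Delta_2(u,v):=\Phi(\eta u,v+1)-\Phi(\eta u,v)=O\Big(1+\frac u{v+1}\Big).$$

Let $\Omega=\{(p,q)\in[0,1]^2:p\le q\max I\}$. For $(p,q)\in\Omega$, take independent $U\sim\mathrm{Bin}(N,p)$ and $V\sim\mathrm{Bin}(M-1,q)$. The binomial theorem gives $\mathbb E[1/((V+1)(V+2))]\le(Mq)^{-2}$. Thus

$$\mathbb E\frac{U^2}{(V+1)^2}\le(Np+N^2p^2)\min\{1,2(Mq)^{-2}\}=O(1),$$

and $\|\Delta_2(U,V)\|=O(1)$ uniformly on $\Omega$.

Given $H$, resampling a point consists of a removal and an insertion. Each changes $S$ by an increment $\Delta_1/M$ or $\Delta_2/M$, up to sign. Conditionally on the bucket of a $Y$ point, the counts of the other points there have the laws of $U$ and $V$. Hence $\operatorname{Var}(S\mid H)=O(1/N)$.

Next, $\mathbb E[S\mid H]=\sum_i\Psi(p_i,q_i)$, where

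$$\Psi(p,q)=M^{-1}\,\mathbb E\,\Phi\big(\eta\,\mathrm{Bin}(N,p),\mathrm{Bin}(M,q)\big)$$

with independent counts. Differentiating the binomial probabilities shows that $\partial_p\Psi$ is $1/\eta$ times an average of $\Delta_1$, and that $\partial_q\Psi=\mathbb E\Delta_2(U,V)$. So $\Psi$ is Lipschitz on the convex set $\Omega$, uniformly in $N$.

Resampling $H_2$ at one cell therefore changes $\mathbb E[S\mid H]$ by $O(\epsilon^d)$. There is no change unless the old or new bucket contains another cell, which has probability at most $2L/F$. Hence

$$\operatorname{Var}\mathbb E[S\mid H]=O(L\cdot\epsilon^{2d}\cdot L/F)=O(1/N).$$

The two bounds give $\operatorname{Var}S=O(1/N)$. The positive part is a 1-Lipschitz map, so it does not increase variance. $\square$

## B. Proof of Theorem 2.3

Consider only grids that fit $\mathcal X$. Let $x_c$ be the centre of cell $c$, and put

$$Q_\epsilon\phi=\epsilon^d\sum_c\phi(x_c),\qquad \kappa_\alpha=\frac1{\alpha!}\int_{[-1/2,1/2]^d}u^\alpha\,du .$$

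We first verify a form of the Euler–Maclaurin expansion: if $\phi$ has bounded continuous derivatives up to order $m$, then $Q_\epsilon\phi$ is a fixed polynomial in $\epsilon$ plus $O(\epsilon^m)$. This is trivial for $m=0$. For $m\ge1$, Taylor's theorem on each cube gives

$$Q_\epsilon\phi=\int_{\mathcal X}\phi-\sum_{0<|\alpha|<m}\kappa_\alpha\epsilon^{|\alpha|}Q_\epsilon\partial^\alpha\phi+O(\epsilon^m).$$

Induction proves the assertion, with constant term $\int_{\mathcal X}\phi$.

The average of $f_l$ on cell $c$ is

$$\bar f_{l,c}=\sum_{|\alpha|<d}\kappa_\alpha\epsilon^{|\alpha|}\partial^\alpha f_l(x_c)+O(\epsilon^d).$$

Expanding $\Phi$ about $(f_1(x_c),f_2(x_c))$, we obtain

$$D(\epsilon)=\epsilon^d\sum_c\Phi(\bar f_{1,c},\bar f_{2,c})=\sum_{j<d}\epsilon^jQ_\epsilon\phi_j+O(\epsilon^d).$$

Here $\phi_0=\Phi(f_1,f_2)$, and $\phi_j$ is a fixed smooth function of the derivatives of $f_1,f_2$ of order at most $j$. So $\phi_j$ has $d-j$ bounded continuous derivatives. It follows that $D(\epsilon)=P(\epsilon)+O(\epsilon^d)$ for a fixed polynomial $P$ of degree less than $d$ with $P(0)=D$.

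On a small interval $[0,\epsilon_0]$, the positive part $P^+$ is either $P$ or identically zero. It is thus a polynomial there, with constant term $D$. The constraints on $w$ give $\sum_tw(t)P^+(th)=D$ for small $h$. By Lemma 4.1,

$$\|\widehat D_w-D\|\le\sum_t|w(t)|\,\|S_{th}-P(th)\|=O\Big(h^d+\frac1{Nh^d}+\frac1{\sqrt N}\Big)=O(N^{-1/2}).\qquad\square$$

## C. Proof of Theorem 3.1

Put $f=(Nf_1+Mf_2)/n$ and $\theta=r/(r+\eta)$. Homogeneity gives $\psi(\theta)f=\Phi(f_1,f_2)$, so $D=\int\psi(\theta)f$. The function $\psi$ is bounded, and by (T) it is smooth near the compact interval $\{\rho/(\rho+\eta):\rho\in I\}$. With $a=\psi'(\theta)$, it follows as in (3) that

$$|\psi(s)-\psi(\theta)-a(s-\theta)|\le C(s-\theta)^2\qquad(s\in\mathbb R). \tag{5}$$

**Approximation.** Both $\theta$ and $a$ are smooth functions of $(f_1,f_2)$. Composing Taylor polynomials and discarding terms of degree above $k$ shows that they belong to $\Sigma(\gamma)$.

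Condition on $H$. On a cell that is alone in its bucket, let $\bar\theta$ and $\bar a$ be the approximating polynomials of $\theta$ and $a$ at a fixed point of the cell. On the other cells set them to zero. Then $\bar a$ and $e=(\theta-\bar\theta)^2+(a-\bar a)^2$ are uniformly bounded, and

$$\int ef=O(\epsilon^{2\gamma}+\epsilon^dJ).$$

**Linearization.** Identify each function with its vector of values at $Z_1,\dots,Z_n$. Let $\mathcal V\subset\mathbb R^n$ be the space given by functions that are polynomials of degree at most $k$ on each bucket. Its dimension is at most $K=L\binom{k+d}d$ almost surely. Let $\Pi$ be the orthogonal projection onto $\mathcal V$, so that $\hat\theta=\Pi B$, and put $\xi=B-\theta$. Since $\bar a,\bar\theta\in\mathcal V$,

$$\langle\bar a,\hat\theta-\theta\rangle=\langle\bar a,\xi\rangle,\qquad |\hat\theta-\theta|^2\le|\theta-\bar\theta|^2+|\Pi\xi|^2 .$$

Sum (5) over the sample and use $2|\langle a-\bar a,\hat\theta-\theta\rangle|\le|a-\bar a|^2+|\hat\theta-\theta|^2$. This gives

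$$\Big|\sum_j\psi(\hat\theta_j)-\sum_j\big(\psi(\theta_j)+\bar a_j\xi_j\big)\Big|\le C\Big(\sum_je_j+|\Pi\xi|^2\Big). \tag{6}$$

The second sum on the left has mean $nD$, because $(1-\theta)Nf_1=\theta Mf_2$. The sum $\sum_je_j$ has mean $n\int ef$. Both have independent bounded terms, and hence variance $O(n)$.

**The projected noise.** We use the Gaussian averaging device of [13]. Suppose first that the pairs $(Z_j,B_j)$ are i.i.d., with $Z_j\sim f$ and $\mathbb P(B_j=1\mid Z_j)=\theta(Z_j)$. Hoeffding's lemma [14] states that a centred variable $\zeta$ with values in an interval of length one satisfies $\mathbb E\exp(s\zeta)\le\exp(s^2/8)$. Given the points $Z_j$, it applies to the independent variables $\xi_j$. If $\Gamma$ is a standard Gaussian vector in $\mathcal V$, independent of the labels, then conditionally on the points,

$$\mathbb E\exp(|\Pi\xi|^2)=\mathbb E\exp\big(\sqrt2\langle\Gamma,\xi\rangle\big)\le\mathbb E\exp(|\Gamma|^2/4)\le2^{K/2}.$$

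Our actual sample, up to order, is this i.i.d. sample conditioned on $\sum_jB_j=N$, and $|\Pi\xi|$ does not depend on the order. The conditioning event has probability at least $1/(n+1)$, since $N$ is the mode of $\mathrm{Bin}(n,N/n)$. For the actual sample, therefore, $\mathbb E\exp(|\Pi\xi|^2)\le(n+1)2^{K/2}$. Markov's inequality gives

$$\mathbb P\big(|\Pi\xi|^2>K+\log(n+1)+s\big)\le\exp(-s),$$

so $\big\||\Pi\xi|^2\big\|=O(K+\log n)$.

Now divide (6) by $n$, remove the conditioning on $H$, and use (4) and $D\ge0$. We obtain

$$\|\widehat D^{(k)}-D\|=O\Big(\epsilon^{2\gamma}+\epsilon^d\|J\|+\frac1{\sqrt n}+\frac{K+\log n}n\Big)=O(\epsilon^{2\gamma}+\delta),$$

which is (1).

**Running time.** One pass through the data accumulates the normal equations of every bucket. Each system has fixed size, so Gaussian elimination solves it in $O(1)$ operations. If a system is singular, all its solutions give the same fitted values. A second pass evaluates the estimator, for a total time of $O(N)$. $\square$
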